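# ON THE FEASIBLE SET OF QUASIDIFFERENTIABLE EQUALITY CONSTRAINTS OF MAXIMAL RANK

Claude

*Autonomous unpublished manuscript*

**Abstract:** Near a regular solution of $p$ smooth equations, $p$ variables can be eliminated, $p$ variables suffice to restore feasibility at a linear rate, and the $\varepsilon$-feasible set has volume $O(\varepsilon^p)$. We ask what remains of these facts for $p$ continuous quasidifferentiable equations whose Demyanov sums are upper semi-continuous and of maximal rank at a solution. The three occurrences of $p$ become $\lfloor\log_2p\rfloor+1$, $2^{p-1}$, and an exponent $c_p$ defined by an extremal problem for antichains. None of them can be improved when there are at least $2^{p-1}$ variables. We prove that $\sqrt p\le c_p\le p/2+O(\sqrt{p\log p})$. For $p=3$ the extremal problem is a problem of Gowers and Long on increasing sequences of quadruples, and $2<c_3\le 8/3$.

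**AMS Subject Classification:** 49J52, 90C30, 26B10, 05D05

**Key Words:** quasidifferentiable functions, Demyanov sum, maximal rank, implicit functions, box dimension, antichains

## 1. Introduction

Multiplier rules for quasidifferentiable programs can be written with one convex set for each function, the Demyanov sum of its quasidifferential, see Gao [11]. Xia, Song and Zhang [17] obtain such rules when the Demyanov sums are upper semi-continuous. For their KKT conditions they also require the sums of the equality constraints to be of *maximal rank*. These hypotheses are the counterparts of continuous differentiability and linear independence of the gradients. For $p$ smooth constraints, they have three familiar local consequences:

(a) on the feasible set, $p$ of the variables are functions of the others;

(b) a nearby point can be made feasible by changing $p$ fixed variables, by an amount proportional to the violation;

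(c) the points that violate the constraints by at most $\varepsilon$ occupy volume $O(\varepsilon^p)$.

What do (a), (b) and (c) become under the hypotheses of [17]?

Clarke's implicit function theorem [4] gives all three statements, but it assumes that a nonsingular block of $p$ variables is already known. Openness and metric regularity hold without such a block, see Pourciau [16] and, for quasidifferentiable systems, Dolgopolik [8]. The closest earlier work is by Izmailov [13] and by Bartl and Fabian [2]. They show that a compact convex set of surjective matrices need not have a subspace on which all its members are invertible. That concerns a rank condition on the generalized Jacobian, which is weaker than the condition of [17]. To our knowledge, the correct numbers in (a)–(c) have not been studied.

We show that $p$ has to be replaced by $\lfloor\log_2p\rfloor+1$ in (a), by $2^{p-1}$ in (b), and by a combinatorial exponent $c_p$ in (c). For $p\le2$ all three numbers equal $p$, and for $p\ge3$ none of them does. Each is optimal in $R^n$ for $n\ge2^{p-1}$, even for Lipschitz constraints whose Demyanov sums are upper semi-continuous at every point. For $p\ge3$ we characterize and bound $c_p$, but do not find its numerical value.

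Section 2 turns the hypotheses into a monotonicity property, and Section 3 gives a converse construction. Section 4 settles (a) and (b). Section 5 identifies the exponent in (c), and Section 6 estimates it.

## 2. Nondegenerate Systems

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed Euclidean ball, and $\delta^*(\cdot\,|A)$ for the support function of $A$. A function $f$ is quasidifferentiable (q.d.) at $x$ if its directional derivative exists and has the form
$$f'(x;d)=\delta^*(d\,|\,\underline\partial f(x))-\delta^*(d\,|-\overline\partial f(x))$$
with nonempty compact convex sets $\underline\partial f(x)$ and $\overline\partial f(x)$. The Demyanov sum $\partial^+f(x)$ is the closed convex hull of the gradients of $f'(x;\cdot)$ at the points where both support functions are differentiable, see [7]. It is upper semi-continuous (u.s.c.) at $x$ if, for each $\gamma>0$, one has $\partial^+f(x')\subseteq\partial^+f(x)+B(0,\gamma)$ for all $x'$ near $x$.

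Piecewise affine functions are understood to be continuous, with finitely many polyhedral pieces. If $f$ is piecewise affine near $x$, then it is q.d. at $x$, and $\partial^+f(x)$ is the convex hull of the gradients of the full-dimensional pieces containing $x$. In particular, $\partial^+f$ is u.s.c. at $x$.

**Definition 2.1.** Let $h=(h_1,\dots,h_p):R^n\to R^p$ have continuous q.d. components, and let $h(\bar x)=0$. The system $h$ is *nondegenerate at* $\bar x$ if each $\partial^+h_j$ is u.s.c. at $\bar x$ and the sets $\partial^+h_j(\bar x)$ are of maximal rank, that is,
$$0\in\sum_{j=1}^p\mu_j\,\partial^+h_j(\bar x),\ \ \mu\in R^p\quad\Longrightarrow\quad\mu=0 .$$
Its feasible set is $Z=h^{-1}(0)$.

Throughout the paper,
$$q=2^{p-1},\qquad k=\lfloor\log_2p\rfloor+1,\qquad \Sigma=\{s\in\{-1,1\}^p\mid s_1=1\}.$$
Let $\sigma$ be a $p\times l$ matrix whose columns are the $q$ elements of $\Sigma$, possibly with repetitions, and let $\sigma_1,\dots,\sigma_p$ be its rows. This sign pattern is classical in the theory of sign-solvable systems [3]. Unless stated otherwise $l=q$, and then we index the coordinates of $R^q$ by $\Sigma$. Put
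$$K_j=\{y\in R^l\mid\sigma_{ji}y_i\ge0\text{ for all }i\},$$
$$W=R^l\setminus\bigcup_{j=1}^p(K_j\cup-K_j)=\{y\mid\ |\langle\sigma_j,y\rangle|<\|y\|_1\text{ for all }j\}.$$
A set is *free* if the difference of any two distinct points of it lies in the open cone $W$. In other words, it is an antichain for each of the $p$ orders defined by $K_1,\dots,K_p$.

**Lemma 2.1.** *Let $f$ be continuous and q.d. on an open convex set $U$. If $\partial^+f(x)\subseteq A$ for all $x\in U$, where $A$ is compact and convex, then $f(x')-f(x)\le\delta^*(x'-x\,|A)$ for $x,x'\in U$.*

*Proof.* For $z\in U$ the function $f'(z;\cdot)$ is Lipschitz, and its gradient lies in $A$ almost everywhere. Hence $f'(z;d)\le\delta^*(d\,|A)$ for all $d$. The continuous function $t\mapsto f(x+t(x'-x))$ therefore has right derivative at most $\delta^*(x'-x\,|A)$ at every point of $[0,1)$. □

**Lemma 2.2.** *Let $h$ be nondegenerate at $\bar x$. There are $r>0$ and a linear map $T:R^q\to R^n$ such that $h$ is Lipschitz on $B(\bar x,r)$ and, for $x\in B(\bar x,r)$ and $\|y\|_1\le r$,*
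$$\pm\,[h_j(x+Ty)-h_j(x)]\ge\|y\|_1\quad\text{whenever }y\in\pm K_j. \tag{2.1}$$

*Proof.* Put $A_j=\partial^+h_j(\bar x)$. For $s\in\Sigma$, maximal rank implies that the convex hull of $\bigcup_js_jA_j$ does not contain $0$. By separation there is $v_s$ with $s_j\langle a,v_s\rangle\ge2$ for all $j$ and all $a\in A_j$.

Choose $\gamma>0$ with $\gamma\|v_s\|\le1$ for all $s$. On some open ball $U$ about $\bar x$ we have $\partial^+h_j(x)\subseteq A_j+B(0,\gamma)$ for all $j$. By Lemma 2.1, $h$ is Lipschitz on $U$ and
$$s_j[h_j(x+tv_s)-h_j(x)]\ge t\qquad(t\ge0,\ \ x,\,x+tv_s\in U).$$
Define $Ty=\sum_sy_sv_s$, and go from $x$ to $x+Ty$ by the steps $y_sv_s$. If $r$ is small, the path stays in $U$. For $y\in K_j$ each step increases $h_j$ by at least $|y_s|$. For $y\in-K_j$ each step decreases it by at least $|y_s|$. □

The count in the next lemma is the one behind Assouad's comparison of the VC dimension with its dual [1].

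**Lemma 2.3.** *For any $l\ge q$, some $k$-dimensional coordinate subspace of $R^l$ misses $W$, and every subspace of dimension $k+1$ meets $W$.*

*Proof.* Since $2^{k-1}\le p$, there is a $p\times k$ sign matrix with first row $(1,\dots,1)$ whose rows include every vector of $\{-1,1\}^k$ up to sign. Its columns are distinct columns of $\sigma$. Any vector supported on these $k$ coordinates lies in some $\pm K_j$.

A subspace $S$ of dimension $k+1$ projects bijectively onto some $k+1$ coordinates. Since $2^{k+1}>2p$, some sign vector on these coordinates differs from the restrictions of all the $\pm\sigma_j$. Its preimage in $S$ lies in $W$. □

## 3. On the Construction of Nondegenerate Systems

In this section $p\ge3$, and $l\ge q$ is arbitrary, so that $l>p$. We call a system *admissible* if it is Lipschitz, nondegenerate at $0$, and has u.s.c. Demyanov sums at every point. Adding variables on which the system does not depend preserves admissibility.

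Fix $0<\rho<1$, and put $Q=[-1,1]^l$ and $A_j=\sigma_j+\rho Q$. These cubes are of maximal rank. Indeed, given $\mu\in R^p$, choose a column $i$ for which the numbers $\mu_j\sigma_{ji}$ are all nonnegative or all nonpositive. If $a_j\in A_j$, the $i$-th coordinate of $\sum_j\mu_ja_j$ has modulus at least $(1-\rho)\|\mu\|_1$.

Let $\mathcal P_\rho$ be the class of piecewise affine maps $f:R^l\to R^p$ such that each $f_j-\langle\sigma_j,\cdot\rangle$ is $\rho$-Lipschitz for $\|\cdot\|_1$. A set $F$ is *$\rho$-free* if
$$|\langle\sigma_j,x-y\rangle|\le\rho\|x-y\|_1\qquad(x,y\in F,\ \ j=1,\dots,p).$$

**Lemma 3.1.** *If $F$ is a nonempty $\rho$-free finite union of polytopes, then some $f\in\mathcal P_\rho$ vanishes on $F$.*

*Proof.* Use McShane's formula [15]:
$$f_j(x)=\min_{y\in F}\{\langle\sigma_j,x-y\rangle+\rho\|x-y\|_1\}.$$
This is a minimum of finitely many polyhedral convex functions, and it has the required Lipschitz property. For $x\in F$ the expression in braces is nonnegative and vanishes at $y=x$. □

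**Lemma 3.2.** *Let $f^1,f^2,\ldots\in\mathcal P_\rho$ each have a zero in $Q$. There are an admissible system $h:R^l\to R^p$ and a vector $w\ne0$ such that, for all large $m$,*
$$h(w/m+m^{-3}y)=m^{-3}f^m(y),\qquad y\in Q. \tag{3.1}$$

*Proof.* Choose $w\ne0$ with $\sigma w=0$. We first construct a function that makes the Demyanov sums at $0$ large enough.

For each vertex $e$ of $Q$ choose a nonzero $u_e\perp e$ that is not parallel to $w$. Let $C_0$ be a polyhedral convex cone that has $w$ in its interior and meets the lines $Ru_e$ only at $0$. Let $\beta(x)$ be the $\|\cdot\|_1$-distance from $x$ to $C_0\cup\bigcup_eRu_e$. Then $\beta$ is piecewise linear and positively homogeneous, vanishes on $C_0$, and has its gradients in $Q$. Near $u_e$,
$$\beta(x)=\max\{\langle a,x\rangle\mid a\in Q,\ a\perp u_e\}.$$
At $x=u_e+te$, with $t>0$ small, the only maximizer is $a=e$. So every vertex of $Q$ is a gradient of $\beta$, and $\partial^+\beta(0)=Q$.

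The function $\varphi_j^m=f_j^m-\langle\sigma_j,\cdot\rangle$ satisfies $|\varphi^m_j|\le3l$ on $Q$, because $f^m$ has a zero there. Put
$$\tau(y)=\max\{0,\,4l-\rho\|y\|_1\},\qquad\psi_j^m=\max\{-\tau,\min\{\varphi_j^m,\tau\}\}.$$
Then $\psi^m_j$ is piecewise affine, $\rho$-Lipschitz for $\|\cdot\|_1$, and bounded by $4l$. It equals $\varphi^m_j$ on $Q$ and vanishes for $\|y\|_1\ge4l/\rho$. Define
$$h_j(x)=\langle\sigma_j,x\rangle+\rho\beta(x)+\sum_{m\ge m_0}m^{-3}\psi_j^m\big(m^3(x-w/m)\big).$$
The $m$-th term is supported in a ball of radius $O(m^{-3})$ about $w/m$. For large $m_0$ these balls are disjoint and lie in $C_0$, which gives (3.1).

Near each $x\ne0$, the function $h_j$ is piecewise affine with gradients in $A_j$. Thus $\partial^+h_j(x)\subseteq A_j$, and $\partial^+h_j$ is u.s.c. at $x$. The sum over $m$ is $O(\|x\|^3)$. Hence $h$ is Lipschitz, $h_j'(0;\cdot)=\langle\sigma_j,\cdot\rangle+\rho\beta$, and $\partial^+h_j(0)=A_j$. The Demyanov sums are therefore u.s.c. and of maximal rank at $0$. □

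## 4. Elimination of Variables and Restoration of Feasibility

**Theorem 4.1.** (1) *If $h$ is nondegenerate at $\bar x$, then in suitable linear coordinates the part of $Z$ near $\bar x$ is contained in the graph of a Lipschitz map $R^{n-k}\to R^k$.*

(2) *Let $p\ge3$ and $n\ge2^{p-1}$. There is an admissible system $h:R^n\to R^p$ such that no $C^1$ submersion from a neighborhood of $0$ into $R^{n-k-1}$ is injective on the part of $Z$ in that neighborhood.*

Thus $\lfloor\log_2p\rfloor+1$ variables can always be eliminated, and in general no $C^1$ change of coordinates allows one more.

*Proof.* (1) Let $Y\subseteq R^q$ be a $k$-dimensional subspace that misses $W$. By (2.1),
$$\|h(x+Ty)-h(x)\|_\infty\ge\|y\|_1$$
for $x$ near $\bar x$ and small $y\in Y$. So $T$ is injective on $Y$. Write points as $\bar x+Ty+z$, with $y\in Y$ and $z$ in a complement of $TY$. If $(y,z)$ and $(y',z')$ are feasible and small, then
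$$\|y-y'\|_1\le\|h(y',z)-h(y,z)\|_\infty=\|h(y',z)-h(y',z')\|_\infty\le C\|z-z'\|.$$
Hence $y$ is a Lipschitz function of $z$ on this part of $Z$. The function extends to all $z$ by [15].

(2) Take $l=n$, and let $S$ be a subspace of dimension $k+1$. By Lemma 2.3 there is $v\in S\cap W$ with $\|v\|_\infty\le1/2$.

The $(n-p)$-dimensional subspaces contained in $W\cup\{0\}$ form an open set, which contains $\ker\sigma$. Moreover $k+1+2(n-p)\ge n$: for $p=3$ we have $n\ge4$ and $k=2$, and for $p\ge4$ we have $n\ge2p$. So two generic members of this open set, together with $S$, span $R^n$. Passing to subspaces of them, we obtain
$$L\oplus L'\oplus S=R^n,\qquad L,L'\subseteq W\cup\{0\}.$$
Choose polytopes $P\subset L$ and $P'\subset L'$ that are relative neighborhoods of $0$, so small that $v+P'-P\subset W$ and $F=P\cup(v+P')\subset Q$. By compactness, $F$ is $\rho$-free for some $\rho<1$.

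Every $(k+1)$-dimensional subspace $S'$ close to $S$ has the following property:

$(*)$ $L\oplus L'\oplus S'=R^n$, and the unique $(y,y')\in L\times L'$ with $v+y'-y\in S'$ lies in the relative interior of $P\times P'$.

The Grassmannian is compact, so finitely many of these configurations suffice for every $S'$ to satisfy $(*)$ with one of them. Take a common $\rho$, and list the corresponding sets $F$ in a sequence $F_m$ in which each occurs infinitely often. Lemmas 3.1 and 3.2 give an admissible $h$ that vanishes on $w/m+m^{-3}F_m$ for all large $m$.

Now let $\pi$ be a $C^1$ submersion into $R^{n-k-1}$, and take a configuration satisfying $(*)$ for $S'=\ker\pi'(0)$. Along the indices $m$ with $F_m=F$, the continuous maps
$$\Theta_m(y,y')=m^3\big[\pi(w/m+m^{-3}(v+y'))-\pi(w/m+m^{-3}y)\big]$$
converge uniformly on $P\times P'$ to $\pi'(0)(v+y'-y)$. By $(*)$, the limit is an affine isomorphism of $L\times L'$ onto $R^{n-k-1}$ with a zero in the relative interior of $P\times P'$. By the stability of the Brouwer degree, $\Theta_m$ has a zero for all large such $m$. This gives feasible points arbitrarily near $0$ with the same image under $\pi$. They are distinct because $v+y'-y\in W$. □

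**Definition 4.1.** A subspace $S\subseteq R^n$ *restores feasibility at* $\bar x$ if there is $C>0$ such that, for each $x$ near $\bar x$, some $d\in S$ satisfies
$$h(x+d)=0,\qquad\|d\|\le C\|h(x)\|_\infty .$$

**Theorem 4.2.** (1) *If $h$ is nondegenerate at $\bar x$, then some subspace of dimension at most $2^{p-1}$ restores feasibility at $\bar x$.*

(2) *Let $p\ge3$ and $n\ge2^{p-1}$. There is an admissible system $h:R^n\to R^p$ for which no subspace of dimension less than $2^{p-1}$ restores feasibility at $0$.*

*Proof.* (1) Take $r$, $T$ and $v_s$ from Lemma 2.2 and its proof. Put $S=TR^q$ and $\gamma=1/(2\max_s\|v_s\|)$. Let $x\in B(\bar x,r/2)$ satisfy $\|h(x)\|_\infty<\gamma r/2$, and let $d$ minimize
$$\|h(x+d)\|_\infty+\gamma\|d\|$$
over $S\cap B(0,r/2)$. Comparison with $0$ gives $\gamma\|d\|\le\|h(x)\|_\infty$, so $\|d\|<r/2$.

Suppose that $h(x+d)\ne0$. Choose $s\in\Sigma$ and $\eta=\pm1$ with $\eta s_jh_j(x+d)\le0$ for all $j$, and replace $d$ by $d+t\eta v_s$ with $t>0$ small. By (2.1), every nonzero component of $h$ moves towards $0$ by at least $t$, while the zero components change by $O(t)$. The first term thus falls by at least $t$, and the second grows by at most $t/2$. This contradicts minimality.

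(2) It suffices to treat $n=q$. Indeed, if we add variables on which $h$ does not depend, the projection to $R^q$ of a subspace that restores feasibility also restores it.

Let $\rho=1-1/p$, and let $\mathcal A$ be the set of matrices with $j$-th row in $A_j$ for every $j$. All of them are surjective. Apply Lemma 3.2 to a sequence of linear maps $f^m$ that is dense in $\mathcal A$.

Suppose that $S$ restores feasibility with constant $C$. Fix a large $m$ and use this at $x=w/m+m^{-3}y$ with $y$ small. By (3.1) and linearity, every $b\in R^p$ equals $f^md$ for some $d\in S$ with $\|d\|\le C\|b\|_\infty$. Passing to limits, we get
$$MS=R^p\qquad\text{for all }M\in\mathcal A. \tag{4.1}$$

If $S\ne R^q$, choose $\xi\perp S$ and $s\in\Sigma$ with $\xi_s=\|\xi\|_\infty=1$. The set $\sum_js_jA_j$ is the cube $\sigma^{\top}s+(p-1)Q$. The $s$-th coordinate of its center is $p$, and all the others have modulus at most $p-2$. So the cube contains $\xi$, that is, $\xi=M^{\top}s$ for some $M\in\mathcal A$. Then $s\perp MS$, contrary to (4.1). □

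**Remark 4.1.** For $p\le2$ we have $k=q=p$, and the first parts of both theorems use the same subspace $TR^q$. Together they give a Lipschitz implicit function theorem.

## 5. Volume of the Nearly Feasible Set

Write $[N]=\{0,\dots,N-1\}$.

**Definition 5.1.** Let $M_p(N)$ be the largest cardinality of a free subset of $[N]^q$, and put
$$c_p=q-\sup_{N\ge2}\frac{\log M_p(N)}{\log N}.$$

We shall use the lexicographic product, as Gowers and Long [12] do.

**Lemma 5.1.** *If $E\subseteq\prod_s[N_s]$ and $E'\subseteq\prod_s[N_s']$ are free, then $\prod_s[N_sN_s']$ has a free subset with $|E||E'|$ points. In particular, $M_p(N^t)\ge M_p(N)^t$ for $t=1,2,\dots$*

*Proof.* Take the points $(N_s'a_s+a_s')_s$ with $a\in E$ and $a'\in E'$. A vector $y$ lies in $W$ exactly when, for each $j$, the numbers $s_jy_s$ include a positive one and a negative one. If two of our points come from distinct $a,b\in E$, every nonzero coordinate of $a-b$ keeps its sign in their difference. If $a=b$, their difference is a difference of points of $E'$. □

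For $r,\varepsilon>0$ let
$$Z_\varepsilon(r)=\{x\in B(\bar x,r)\mid\|h(x)\|_\infty\le\varepsilon\}.$$

**Theorem 5.1.** (1) *If $h$ is nondegenerate at $\bar x$, then for some $r>0$,*
$$\operatorname{vol}Z_\varepsilon(r)=O(\varepsilon^{c_p})\qquad(\varepsilon\downarrow0).$$

(2) *Let $p\ge3$, $n\ge2^{p-1}$ and $c>c_p$. There is an admissible system $h:R^n\to R^p$ such that, for $\bar x=0$ and each $r>0$, one has $\operatorname{vol}Z_\varepsilon(r)\ge\varepsilon^c$ for all small $\varepsilon$.*

*Proof.* (1) Take $r$ and $T$ from Lemma 2.2. Let $\varepsilon$ be so small that $N=\lfloor r/(3q\varepsilon)\rfloor\ge2$. For $x\in R^n$ put
$$E_x=\{a\in[N]^q\mid x+3\varepsilon Ta\in Z_\varepsilon(r)\}.$$
This set is free. Otherwise (2.1) would give two points of $Z_\varepsilon(r)$ at which some $h_j$ differs by at least $3\varepsilon$. Also, $E_x$ is empty outside a ball that does not depend on $\varepsilon$. Therefore
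$$N^q\operatorname{vol}Z_\varepsilon(r)=\int_{R^n}|E_x|\,dx\le CM_p(N)\le CN^{q-c_p},$$
which proves (1).

(2) We work with $n=q$; adding variables on which $h$ does not depend affects the estimate below only by a constant factor. Fix $c'$ with $c_p<c'<c$. By Lemma 5.1 there are $N$ and a free set $E\subseteq[N]^q$ with $|E|\ge(2N)^{q-c'}$. Put
$$F_m=\Big\{\sum_{i=1}^m(2N)^{-i}a^i\ \Big|\ a^1,\dots,a^m\in E\Big\}\subset Q .$$
Consider the first digit at which two points of $F_m$ differ. Their difference is a positive multiple of a vector
$$a-a'+e,\qquad a,a'\in E,\quad a\ne a',\quad\|e\|_\infty\le1/2 .$$
These vectors form a compact subset of $W$. So all the $F_m$ are $\rho$-free with the same $\rho<1$.

Lemmas 3.1 and 3.2 give an admissible $h$ that vanishes on $w/m+m^{-3}F_m$ for large $m$. This set has $|E|^m$ points, whose mutual $\|\cdot\|_\infty$-distances are at least $\varepsilon_m=m^{-3}(2N)^{-m}$.

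Let $\Lambda\ge2$ be a Lipschitz constant of $h$ for the maximum norms, and let $\varepsilon_{m+1}<\varepsilon\le\varepsilon_m$. For large $m$, the open cubes of half-side $\varepsilon/\Lambda$ about these points are disjoint and lie in $Z_\varepsilon(r)$. Since $(2N)^m=\varepsilon^{-1+o(1)}$,
$$\operatorname{vol}Z_\varepsilon(r)\ge(2N)^{m(q-c')}(2\varepsilon/\Lambda)^q=\varepsilon^{c'+o(1)}.$$
This exceeds $\varepsilon^c$ for small $\varepsilon$. □

**Corollary 5.1.** *The feasible set of a system that is nondegenerate at $\bar x$ has upper box dimension at most $n-c_p$ near $\bar x$. If $p\ge3$, $n\ge2^{p-1}$ and $c>c_p$, the feasible set of some admissible system has lower box dimension at least $n-c$ in every neighborhood of $0$.*

*Proof.* The $\varepsilon$-neighborhood of $Z\cap B(\bar x,r/2)$ lies in $Z_{C\varepsilon}(r)$ for small $\varepsilon$, which gives the first statement. The separated feasible points in the preceding proof give the second. □

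## 6. On the Exponent $c_p$

The lower bound $\sqrt p$ below uses a positive definite kernel, in the manner of Delsarte [6]. It is a nonlinear analogue of Forster's bound for the sign rank [9]. Fourier methods were applied to a related problem on increasing sequences by Sawin and Tao, as reported in [10].

**Theorem 6.1.** *For $1\le d\le p$,*
$$\max\{\lfloor\log_2p\rfloor+1,\ \sqrt p\,\}\ \le\ c_p\ \le\ \frac{d\,2^{p-1}}{\sum_{i=0}^{d-1}\binom{p-1}{i}}. \tag{6.1}$$
*In particular, $c_1=1$, $c_2=2$, $c_p<p$ for $p\ge3$, and $c_p\le p/2+O(\sqrt{p\log p})$.*

*Proof.* *Step 1: $c_p\ge k$.* By Lemma 2.3, deleting $k$ suitable coordinates is injective on every free set. Hence $M_p(N)\le N^{q-k}$.

*Step 2: $c_p\ge\sqrt p$.* We need the inequality
$$\cos(\pi t/2)\ge\tfrac\pi4(1-t^2),\qquad t\in R. \tag{6.2}$$
For $|t|\le2$ it is the tangent inequality at $u=1$ for $\cos(\pi\sqrt u/2)$, which is convex on $[0,4]$. For $|t|>2$ its right side is below $-1$.

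Let $E\subseteq[N]^q$ be free, with $N\ge2$. Fix $0<\gamma<\sqrt p$, and put $\theta=\gamma/q$ and $\lambda=1-1/N$. For $\xi\in[-\pi,\pi]^q$ define, using principal powers,
$$P(\xi)=\sum_{a\in E}e^{i\langle a,\xi\rangle},\qquad G(\xi)=\frac1p\sum_{j=1}^p\operatorname{Re}\prod_{s\in\Sigma}\big(1-\lambda e^{is_j\xi_s}\big)^{-\theta}.$$
The Fourier series of $G$ converges absolutely. Its constant term is $1$, and all its frequencies lie in $\bigcup_j(K_j\cup-K_j)$. The nonzero frequencies of $|P|^2$ lie in $W$. Consequently,
$$(2\pi)^{-q}\int|P|^2G\,d\xi=|E|. \tag{6.3}$$

The number $1-\lambda e^{i\xi_s}$ has positive real part. Write it as $R_se^{i\pi u_s/2}$ with $R_s>0$ and $|u_s|\le1$. Then
$$G(\xi)=\prod_sR_s^{-\theta}\cdot\frac1p\sum_{j=1}^p\cos\Big(\frac\pi2\,\theta\langle\sigma_j,u\rangle\Big).$$
The rows $\sigma_j$ are orthogonal and have squared length $q$, so
$$\theta^2\sum_j\langle\sigma_j,u\rangle^2\le\theta^2q\|u\|^2\le\gamma^2 .$$
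It follows from (6.2) that
$$G(\xi)\ge\frac\pi4\Big(1-\frac{\gamma^2}p\Big)\prod_sR_s^{-\theta}>0 .$$

On the cube $\|\xi\|_\infty\le1/(qN)$ we have $R_s\le2/N$ and $|P|\ge|E|/2$. Restricting the integral in (6.3) to this cube gives $|E|\ge C^{-1}N^{\gamma-q}|E|^2$, where $C$ depends only on $p$ and $\gamma$. Hence $M_p(N)\le CN^{q-\gamma}$.

Apply this to $N^t$, use Lemma 5.1, and let $t\to\infty$. We get $M_p(N)\le N^{q-\gamma}$, so $c_p\ge\gamma$.

*Step 3: the upper bound.* Let $b_1,\dots,b_p\in R^d$ be such that any $d$ of them are independent. By Schläfli's formula (see Cover [5]), the hyperplanes $b_j^\perp$ divide $R^d$ into $2m$ open cones, where $m=\sum_{i<d}\binom{p-1}i$. So there are a set $I\subseteq\Sigma$ with $m$ elements and integer vectors $\phi_s$, $s\in I$, such that $s_j\langle b_j,\phi_s\rangle>0$ for all $j$.

Regard $\Sigma$ as a group under coordinatewise multiplication, and fix $t\in\Sigma$. There are $N^m$ points $a\in[N]^q$ supported on $tI$. On them the map
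$$a\mapsto\sum_{s\in I}a_{ts}\phi_s$$
takes at most $CN^d$ values, with $C$ independent of $N$. Some fiber $E_t$ therefore has at least $N^{m-d}/C$ points. This fiber is free, because a nonzero $y\in K_j$ supported on $tI$ satisfies
$$t_j\Big\langle b_j,\sum_{s\in I}y_{ts}\phi_s\Big\rangle=\sum_{s\in I}(t_js_jy_{ts})\,(s_j\langle b_j,\phi_s\rangle)>0 .$$

Each element of $\Sigma$ belongs to exactly $m$ of the $q$ sets $tI$. By Lemma 5.1, the product of all the $E_t$ is a free subset of $[N^m]^q$ with at least $(N^{m-d}/C)^q$ points. Letting $N\to\infty$ gives $c_p\le dq/m$, which completes (6.1).

*Step 4: the consequences.* The choice $d=p$ gives $c_p\le p$, and hence the values of $c_1$ and $c_2$. For $p\ge3$, the choice $d=p-1$ gives $c_p\le(p-1)q/(q-1)<p$. For large $p$ take $d=\lceil p/2+\sqrt{p\ln p}\,\rceil$. Then $m/q\ge1-p^{-2}$ by Hoeffding's inequality, and the last estimate follows. □

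For three constraints, Definition 5.1 is a known extremal problem. A sequence of tuples is *$s$-increasing* if each term is strictly smaller than every later term in at least $s$ coordinates. Let $F_{r,s}(N)$ be the greatest length of such a sequence in $[N]^r$. Loh [14] asked for the growth of $F_{3,2}$, and Gowers and Long [12] posed the general problem.

**Theorem 6.2.** *One has $M_3(N)=F_{4,3}(N)$ for all $N$. Consequently,*
$$c_3=4-\sup_{N\ge2}\frac{\log F_{4,3}(N)}{\log N}\qquad\text{and}\qquad2<c_3\le\frac83 .$$

*Proof.* The rows of $\sigma$ are $(1,1,1,1)$, $(1,1,-1,-1)$ and $(1,-1,1,-1)$. Reverse the second and third coordinates. The vectors $\pm\sigma_j$ become the six sign vectors with two entries of each sign. Then $W$ consists of the vectors with at least three positive or at least three negative coordinates.

In these coordinates every 3-increasing sequence is free. Conversely, on a free set the relation "smaller in at least three coordinates" is a tournament. It has no directed triangle, since any three 3-element subsets of a 4-element set have a common element (this observation is Proposition 1.5 of [10]). So it is transitive and arranges the set as a 3-increasing sequence.

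Deleting a coordinate gives $F_{4,3}(N)\le F_{3,2}(N)$. Theorem 1.13 of [12] states that $F_{3,2}(N)\le N^{2-\eta}$ for an absolute constant $\eta>0$. Hence $c_3>2$. The upper bound is (6.1) with $d=2$. □

**Corollary 6.1.** *Let $n>p\ge3$ and $\eta>0$. There is an admissible system of $p$ equations in $R^n$ whose feasible set has lower box dimension at least $n-p+\frac13-\eta$ in every neighborhood of $0$.*

*Proof.* For $p=3$ and $n=4$, combine Corollary 5.1 with $c_3\le8/3$. In general, add $p-3$ variables together with equations setting them to zero, and $n-p-1$ unconstrained variables. □

**Remark 6.1.** The estimate $\operatorname{vol}Z_\varepsilon(r)=O(\varepsilon^{8/3})$ for small $r$, for all nondegenerate systems of three equations, is thus equivalent to $F_{4,3}(N)\le N^{4/3}$ for all $N$. It would imply Conjecture 1.8 of [12], that $F_{3,2}(N)\le N^{3/2}$. To see this, take a 2-increasing sequence of length $\ell$ in $[N]^3$ and append to each term its index. The product of the four cyclic coordinate shifts of the resulting set has $\ell^4$ points in $[N^3\ell]^4$. The inequality $\ell^4\le(N^3\ell)^{4/3}$ then gives $\ell\le N^{3/2}$.

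## References

[1] P. Assouad, Densité et dimension, *Annales de l'Institut Fourier*, **33** (1983), 233-282.

[2] D. Bartl, M. Fabian, Can Pourciau's open mapping theorem be derived from Clarke's inverse mapping theorem easily?, *Journal of Mathematical Analysis and Applications*, **497** (2021), 124858.

[3] R.A. Brualdi, B.L. Shader, *Matrices of Sign-Solvable Linear Systems*, Cambridge University Press (1995).

[4] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[5] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Transactions on Electronic Computers*, **EC-14** (1965), 326-334.

[6] P. Delsarte, An algebraic approach to the association schemes of coding theory, *Philips Research Reports Supplements*, **10** (1973).

[7] V.F. Demyanov, A.M. Rubinov, *Constructive Nonsmooth Analysis*, Peter Lang, Frankfurt am Main (1995).

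[8] M.V. Dolgopolik, Metric regularity of quasidifferentiable mappings and optimality conditions for nonsmooth mathematical programming problems, arXiv:1812.11567.

[9] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, *Journal of Computer and System Sciences*, **65** (2002), 612-625.

[10] J. Fox, B. Sudakov, Y. Wigderson, Color-avoiding directed paths in tournaments, arXiv:2512.10438.

[11] Y. Gao, Demyanov difference of two sets and optimality conditions of Lagrange multiplier type for constrained quasidifferentiable optimization, *Journal of Optimization Theory and Applications*, **104** (2000), 377-394.

[12] W.T. Gowers, J. Long, The length of an $s$-increasing sequence of $r$-tuples, arXiv:1609.08688.

[13] A.F. Izmailov, On a problem of existence of a nondegeneracy subspace for a convex compact family of epimorphisms, In: *Theoretical and Applied Problems of Nonlinear Analysis*, Computing Center RAS, Moscow (2010), In Russian.

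[14] P.-S. Loh, Directed paths: from Ramsey to Ruzsa and Szemerédi, arXiv:1505.07312.

[15] E.J. McShane, Extension of range of functions, *Bulletin of the American Mathematical Society*, **40** (1934), 837-842.

[16] B.H. Pourciau, Analysis and optimization of Lipschitz continuous mappings, *Journal of Optimization Theory and Applications*, **22** (1977), 311-351.

[17] Z.-Q. Xia, C.-L. Song, L.-W. Zhang, On Fritz John and KKT necessary conditions of constrained quasidifferentiable optimization, *International Journal of Pure and Applied Mathematics*, **23** (2005), 299-310.
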